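# Sphere Packing and the Worst-Case Error of Mistake-Driven Data Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case error of de Wynter's Agora algorithm, which repeatedly retrains a classifier on teacher-labeled perturbations of its mistakes. We assume exact empirical risk minimization, a large evaluation set, and small perturbations. Let $\eta$ be the error of the best model in the class, and let the data lie on a $d$-dimensional manifold. When mistakes are perturbed uniformly in a ball, as in Agora, the worst-case error after many rounds is asymptotic to $\gamma_d\sqrt{2^d\Delta_d\,\eta}$ as $\eta\to0$. Here $\Delta_d$ is the optimal sphere packing density of $\mathbb R^d$, and $1/2\le\gamma_d\le 1/2+1/d$. The lower bound uses two hypotheses and holds with a perfect teacher. We also show that no local perturbation can guarantee error below $(\eta+\sqrt\eta)/2$, and that applying Agora's perturbation twice attains this limit in every dimension. For $\eta=0$, the worst-case error after $k$ rounds is exactly $1/k$.

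## 1 Introduction

When labeled data is scarce, it is natural to generate synthetic examples where the current model is wrong. De Wynter [1] formalized this strategy in an algorithm called Agora. Each round trains a model and finds the evaluation points that it mislabels. A random map, the *$\tau$-function*, draws a new point from a small ball around each mistake. A teacher, *Socrates*, labels the new points, and they join the training set.

The analysis in [1] asserts that the error after $k$ rounds is at most $2^{-k}$, and attributes this to the recovery of the homology of the data manifold. If the best available model has error $\eta$, one might then hope for error $\eta+2^{-k}$, or at least $O(\eta)$, perhaps with a better $\tau$-function. We show that neither is possible, and we find the guarantees that are.

### 1.1 Contributions

Our results hold on every compact smooth manifold, for every distribution with a density. They are summarized in Table 1.

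#### 1.1.1 Tight Bounds for Agora

Theorem 1 gives matching upper and lower bounds for the $\tau$-function of [1]. The error scales as $\sqrt\eta$, and the manifold enters only through its dimension. Finding the leading constant within a factor $1+O(1/d)$ is equivalent to finding the sphere packing density $\Delta_d$ within such a factor. In particular, the constant grows at least linearly in $d$.

#### 1.1.2 The Best Possible $\tau$-function

Theorem 2 gives a lower bound for every $\tau$-function that moves points by a small distance, and shows that composing the original $\tau$-function with itself meets that bound. In dimension 24, for small $\eta$, this change divides the worst-case error by more than 179.

| $\tau$-function | $\eta=0$ | $\eta\to0$ and $k\sqrt\eta\to\infty$ |
|---|---|---|
| Uniform on a ball [1] | $1/k$ | $\sim\gamma_d\sqrt{2^d\Delta_d\,\eta}$ |
| The same, applied twice | $1/k$ | $\sim(\eta+\sqrt\eta)/2$ |
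| Any local $\tau$-function | $\ge 1/k$ | $\ge(\eta+\sqrt\eta)/2$ |

*Table 1. Worst-case error after $k$ rounds.*

### 1.2 Outline

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 analyzes the ball $\tau$-function. Section 6 treats arbitrary $\tau$-functions and compares our bounds with the claims of [1]. Section 7 discusses limitations. Two approximation lemmas are proved in the appendices.

## 2 Related Work

### 2.1 Data Expansion

Retraining on a model's mistakes, or on synthetic variants of them, is used in LLM2LLM [2] and Just Train Twice [3]. Amin et al. [4] prove convergence in logarithmically many rounds for a related loop whose learner can reproduce any training set. We study a fixed hypothesis class that need not contain the target.

Amin et al. [5] show that repeated empirical risk minimization can stall when earlier models supply some of the labels. Their lower bound is inversely proportional to the sample size per round. Ours hold with correct labels and do not shrink with the sample size. Like Dao et al. [6], we model augmentation by a Markov kernel. We know of no earlier tight bound for Agora, or of a link between its error and sphere packing.

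### 2.2 Boosting and Retraining

Weighting examples by their number of past misclassifications goes back to Breiman's arcing algorithms [7]. These return a vote, whereas Agora returns a single model. Our upper bounds view the loop as a Frank–Wolfe iteration on a quadratic form, as Bach et al. [8] did for herding. Our form can be indefinite, so we locate an almost stationary iterate by telescoping, a standard step in nonconvex analyses [9]. In our two-hypothesis example, the bad model is optimal for the data it generates. It is thus a performatively stable point in the sense of Perdomo et al. [10].

### 2.3 Sphere Packing

Lemma 3(a) is a continuous form of the Motzkin–Straus inequality [11]. Deriving such inequalities from Turán's theorem by sampling is due to Katona [12]. Averaging over random copies of a simplex, as in Lemma 3(c), is a known device for distance-avoiding sets; see [13].

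Klartag [14] proved $\Delta_d\ge cd^22^{-d}$ for an absolute $c>0$. Kabatiansky and Levenshtein [15] proved $\Delta_d\le2^{-(0.599+o(1))d}$; see [16] for a recent improvement. Cohn et al. [17] proved $\Delta_{24}=\pi^{12}/12!$. We use these results only to evaluate our constant.

## 3 Background: Notation and Definitions

### 3.1 Notation

Fix a compact smooth submanifold $X\subset\mathbb R^m$ without boundary, of dimension $d\ge1$. Fix a probability measure $P$ on $X$ that is absolutely continuous with respect to volume. All sets and functions are measurable. We identify sets with their indicators and write $P(u)=\int u\,dP$.

Labels come from a concept $c\colon X\to\{0,1\}$. A model $f$ is determined by its error set $e_f=\mathbb 1[f\ne c]$, and $\operatorname{err}(f)=P(e_f)$. As in [1], the hypothesis class $W$ is finite.

### 3.2 The $\tau$-function

**Definition 1.** A *$\tau$-function* is a Markov kernel $K$ on $X$. We write $Kv(x)$ for the mean of $v$ under $K(x,\cdot)$, and
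$$Q(u,v)=P(u\cdot Kv).$$
Its *radius* is the supremum of the Euclidean distances by which it can move a point. A family $(K_r)_{r>0}$ is *local* if the radius of $K_r$ tends to $0$ with $r$.

Thus $Q(e_g,e_f)$ is the probability that $g$ errs on a random point and $f$ errs on its perturbation.

The *ball $\tau$-function* $U_r$ draws a uniform point of $X$ within distance $r$ of its input. This is [1, Definition 2] with $r=\rho/4$, in the case where samples stay on $X$, as the main theorem of [1] assumes. The *doubled $\tau$-function* $U_r^2$ applies $U_r$ twice and keeps only the final point.

### 3.3 Two Geometric Constants

Let $\omega_d$ be the volume of the unit ball, $\Delta_d$ the maximal density of a packing of $\mathbb R^d$ by equal balls, and
$$\Pi_d=2^d\Delta_d .$$
For functions on $\mathbb R^d$, put $I(u,v)=\omega_d^{-1}\iint_{\|x-y\|\le1}u(x)v(y)\,dx\,dy$.

**Definition 2.** Let $\gamma_d=\sqrt{\kappa_d}$, where
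$$\kappa_d=\sup_{A,\,p}\frac{I(p,A)-I(p,p)}{\operatorname{vol}(A)} .$$
The supremum is over bounded sets $A$ of positive volume and functions $p\colon\mathbb R^d\to[0,1]$ of bounded support.

## 4 The Agora Loop

The input consists of a finite, correctly labeled training set $D_1=D$ and an evaluation set $E$ of $n$ independent labeled samples from $P$. Socrates flips each true label independently with a fixed probability $q\in[0,1/3]$. Training points are counted with multiplicity, and $L_t(f)$ is the number of mistakes of $f$ on $D_t$.

> **Algorithm 1.** For $t=1,\dots,k$:
>
> 1. Choose $f_t\in W$ minimizing $L_t$.
> 2. For each $x\in E$ mislabeled by $f_t$, draw a point from $K(x,\cdot)$ and label it with Socrates. Add these points to $D_t$ to form $D_{t+1}$.
>
> Return the model among $f_1,\dots,f_k$ with the fewest mistakes on $E$.

Agora also searches and prunes a collection $\Theta$ of hyperparameter sets. When each training call minimizes $L_t$ over $W$, this search only breaks ties and sets the number of rounds $k\le|\Theta|$. We allow any tie-breaking rule.

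**Definition 3 (Worst-case error).** For a local family $K=(K_r)$, let
$$\operatorname{Err}^+_K(\eta,k)=\limsup_{r\to0}\ \sup\ \limsup_{n\to\infty}\ \mathbb E[\operatorname{err}(\text{returned model})].$$
The supremum is over all $c$, $D$, tie-breaking rules, and finite classes $W$ containing a model $f_*$ with $\operatorname{err}(f_*)\le\eta$. Define $\operatorname{Err}^-_K$ in the same way with $\liminf_{r\to0}$.

Throughout, we abbreviate
$$e_t=e_{f_t},\qquad e_*=e_{f_*},\qquad N_t=e_1+\dots+e_t.$$

## 5 The Error of the Ball $\tau$-function

**Theorem 1 (Informal).** *Once $k$ is large compared with $\eta^{-1/2}$, the worst-case error of Agora is about $\frac12\sqrt{\Pi_d\,\eta}$.*

### 5.1 Outline of the Proof

For large $n$, the model $f_{t+1}$ nearly minimizes $Q(N_t,e_f)$. Hence a model with error set $G$ can be selected forever, in preference to a better model with error set $A$, if $Q(G,G)<Q(G,A)$.

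By erring on half of $A$, the bad model gains an advantage of about $\eta/4$ in this comparison. It can spend that advantage on further mistakes elsewhere. Mistakes of total mass $b$ cost $b^2$ if they are spread evenly. They cost only about $b^2/\Pi_d$ if they form tiny clusters at the centers of an optimal packing, because a perturbed mistake then never reaches another cluster. Equating $b^2/\Pi_d$ with $\eta/4$ gives the bound.

We first reduce to flat tori and prove that no arrangement is cheaper. The main technical lemma then bounds the error of every run. Finally, we carry out the construction just described.

### 5.2 Reduction to Flat Tori

**Lemma 1.** *Let $\nu=(1-2q)n$ and $\xi>0$. For any $\tau$-function, with probability at least $1-6|W|/(\xi\sqrt n)$, the following holds for all $t\ge1$ and $f,f'\in W$:*
$$\Big|L_{t+1}(f)-L_{t+1}(f')-\big(L_1(f)-L_1(f')\big)-\nu\, Q(N_t,e_f-e_{f'})\Big|\le\nu\xi t .$$

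*Proof.* In Appendix A. ∎

A *flat model* is a finite disjoint union of tori $\mathbb R^d/\ell_j\mathbb Z^d$, with a probability measure $\mu$ of constant density $\pi_j>0$ on the $j$-th torus. For $r<\min_j\ell_j/4$, let $T=T_r$ average a function over the ball of radius $r$. This operator preserves nonnegativity, satisfies $T1=1$, and is a self-adjoint contraction of $L^2(\mu)$. Inner products and norms below refer to $L^2(\mu)$.

**Lemma 2.** *For each $\varepsilon>0$ there is a flat model whose open fundamental cubes can be identified with disjoint open subsets of $X$ so that the following holds. For all sufficiently small $r$, all $u,v\colon X\to[0,1]$, and $i\in\{1,2\}$,*
$$|P(u)-\mu(u)|\le\varepsilon,\qquad |P(u\cdot U_r^iv)-\langle u,T_r^iv\rangle|\le\varepsilon .$$

*Proof.* In Appendix B. ∎

### 5.3 Geometric Inequalities

**Lemma 3.** *In any flat model:*

*(a) $\langle u,Tu\rangle\ge\mu(u)^2/\Pi_d$ for every bounded $u\ge0$.*

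*(b) $\langle p,TA\rangle-\langle p,Tp\rangle\le\kappa_d\,\mu(A)$ for every set $A$ and every $p$ with values in $[0,1]$.*

*Moreover:*

*(c) $\frac14\le\kappa_d\le\frac{(d+2)^2}{4d(d+1)}$, and restricting $p$ to indicators in Definition 2 does not change $\kappa_d$.*

*Proof.* (a) On the $j$-th torus, let $\alpha$ be the largest size of a set with all pairwise distances greater than $r$. Such a set lifts to a periodic packing by balls of radius $r/2$. Therefore $\alpha\,\omega_dr^d\le\Pi_d\ell_j^d$.

Let $m_j$ be the Lebesgue integral of $u$ on this torus, and suppose $m_j>0$. Draw $J$ independent points with density $u/m_j$, and join two of them when their distance is at most $r$. The resulting graph has independence number at most $\alpha$. By Turán's theorem, it has at least $J(J/\alpha-1)/2$ edges. Taking expectations and letting $J\to\infty$ shows that two independent points are joined with probability at least $1/\alpha$.

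Summing over the tori gives
$$\langle u,Tu\rangle\ge\sum_j\frac{(\pi_jm_j)^2}{\Pi_d\,\pi_j\ell_j^d}\ge\frac{\mu(u)^2}{\Pi_d},$$
where the last step uses Cauchy–Schwarz and $\sum_j\pi_j\ell_j^d=1$.

(b) Lift $p$ and $A$ from one torus to $\mathbb R^d$, and restrict them to a block of $J^d$ fundamental cubes. Rescale by $1/r$ and apply Definition 2; if $A$ is null, the inequality is trivial. The boundary of the block contributes $O(J^{d-1})$. Divide by $J^d$, let $J\to\infty$, and sum over the tori with weights $\pi_j$.

(c) For the lower bound, take $A$ to be a large ball and $p=A/2$.

For the upper bound, let $z_0,\dots,z_d$ be the vertices of a regular simplex transformed by a uniformly random orthogonal map. Give its edges an independent random length, distributed as the norm of a uniform point of the unit ball. For $i\ne j$, the difference $z_i-z_j$ is then uniform in the unit ball. Writing $p_i=p(x+z_i)$ and $a_i=A(x+z_i)$, we have
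$$I(p,A-p)=\frac1{d(d+1)}\,\mathbb E\int\sum_{i\ne j}p_i(a_j-p_j)\,dx .$$
Put $a=\sum a_i\in\{0,\dots,d+1\}$ and $b=\sum p_i$. If $a=0$, the inner sum is nonpositive. Otherwise it equals
$$ab-\sum_ip_ia_i-b^2+\sum_ip_i^2\le b(a+1-b)\le\frac{(a+1)^2}4\le\frac{(d+2)^2}{4(d+1)}\,a .$$
Since $\int a\,dx=(d+1)\operatorname{vol}(A)$, the upper bound follows.

Finally, enclose $A$ and the support of $p$ in a cube, and subdivide it into small cubes. In each small cube choose a subset whose volume equals the integral of $p$ there. The unions of these subsets converge weakly to $p$ in $L^2$ as the mesh tends to zero. On the enclosing cube, $I$ is given by a Hilbert–Schmidt operator, which is compact. Hence both terms of the numerator in Definition 2 converge. ∎

### 5.4 Proof of the Main Technical Lemma

We treat $T$ and $T^2$ together, since Section 6 needs the latter.

**Lemma 4.** *In a flat model, let $(R,\Pi)$ be $(T,\Pi_d)$ or $(T^2,1)$, and write $[u,v]=\langle u,Rv\rangle$. Let $e_*,e_1,\dots,e_k$ be indicators with $\mu(e_*)\le\eta$. Suppose that, for some $\xi\ge0$,*
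$$[N_t,e_{t+1}]\le[N_t,e_*]+\xi t\qquad(1\le t<k).\tag{1}$$
*Then $a=\min_t\mu(e_t)$ satisfies*
$$a\le\frac1k+\sqrt{\Pi(\eta+\xi)}.\tag{2}$$
*Moreover, for an integer $2\le t_0<k$, let*
$$g=\xi+\frac{\eta+\xi}{2\ln\frac{k+1}{t_0+1}}+\frac1{t_0^2}+\frac{\sqrt{\Pi(\eta+\xi)}}{t_0}.$$
*Then, for every $\delta>0$,*
$$a\le\sqrt{\Pi_d\big((\kappa_d+5^d\delta)\eta+g\big)}+\frac{\eta+g}\delta\qquad\text{if }R=T,\tag{3}$$
$$a\le\frac\eta2+\sqrt{\frac\eta4+g}\qquad\text{if }R=T^2.\tag{4}$$

*Proof.* The form $[\cdot,\cdot]$ is symmetric, is nonnegative on pairs of nonnegative functions, and satisfies $[u,1]=\mu(u)$. For $u\ge0$ it also satisfies $[u,u]\ge\mu(u)^2/\Pi$. For $T$ this is Lemma 3(a), and for $T^2$ it follows from $\|Tu\|\ge\mu(Tu)=\mu(u)$.

Put $p_t=N_t/t$, so that $a\le\mu(p_t)$ for every $t$.

*Step 1: the average error.* Let $\Phi_t=\sum_{i\ne j}[e_i,e_j]$, summed over ordered pairs of indices at most $t$. By (1) and $[N_i,e_*]\le i\eta$,
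$$\Phi_t=2\sum_{i<t}[N_i,e_{i+1}]\le t(t-1)(\eta+\xi).$$
Let $S=\mathbb 1[N_t\ge1]$. Since $e_i\le S$, we have $\sum_{i\le t}[e_i,e_i]\le[N_t,S]$. Therefore
$$\Phi_t\ge[N_t,N_t-S]\ge[N_t-S,N_t-S]\ge\mu(N_t-S)^2/\Pi .$$
As $\mu(S)\le1$, these bounds give
$$\mu(p_t)\le\frac1t+\sqrt{\Pi(\eta+\xi)}.\tag{5}$$
The case $t=k$ proves (2).

*Step 2: an almost stationary round.* For $t\ge2$, let $\phi_t=\Phi_t/(t(t-1))$, which lies in $[0,\eta+\xi]$. The identity $\Phi_{t+1}=\Phi_t+2t[p_t,e_{t+1}]$ gives
$$\phi_t-\phi_{t+1}=\frac2{t+1}\big(\phi_t-[p_t,e_{t+1}]\big).$$
Sum over $t_0\le t<k$. The left side sums to at most $\eta+\xi$, and the coefficients $2/(t+1)$ sum to at least $2\ln\frac{k+1}{t_0+1}$. So some $t$ in this range satisfies
$$\phi_t\le[p_t,e_{t+1}]+\frac{\eta+\xi}{2\ln\frac{k+1}{t_0+1}} .$$
Also $[p_t,p_t]\le\phi_t+\mu(p_t)/t$, because $[e_i,e_i]\le\mu(e_i)$. By (1) and (5), the function $p=p_t$ therefore satisfies
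$$[p,p]\le[p,e_*]+g.\tag{6}$$

*Step 3: the case $R=T^2$.* Completing the square in (6) gives
$$\|T(p-e_*/2)\|^2\le\|Te_*\|^2/4+g\le\eta/4+g.$$
Since $\mu(p)-\mu(e_*)/2\le\|T(p-e_*/2)\|$, we obtain (4).

*Step 4: the case $R=T$.* Split $p$ into a sparse part $p'=p\,\mathbb 1[Tp\le\delta]$ and a dense part $p''=p-p'$. By (6),
$$\mu(p'')\le[p,p]/\delta\le(\eta+g)/\delta.\tag{7}$$

We claim that $Tp'\le5^d\delta$ everywhere. A ball of radius $r$ is covered by at most $5^d$ balls of radius $r/2$. If one of the smaller balls contains a point $y$ with $Tp(y)\le\delta$, it lies within distance $r$ of $y$. The Lebesgue integral of $p$ over it is then at most $\delta\omega_dr^d$. If it contains no such point, $p'$ vanishes on it. This proves the claim, and hence $[p',e_*]\le5^d\delta\eta$.

Using $[p',p'']\ge0$, then (6), and then Lemma 3(b), we get
$$
\begin{aligned}
[p',p']&\le[p,p]-[p'',p'']\\
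&\le[p',e_*]+\big([p'',e_*]-[p'',p'']\big)+g\\
&\le(5^d\delta+\kappa_d)\eta+g .
\end{aligned}
$$
Lemma 3(a) now bounds $\mu(p')$, and adding (7) proves (3). ∎

**Corollary 1.** *With $\xi=0$, the right sides of (2) and (3) bound $\operatorname{Err}_U^+(\eta,k)$, taking $\Pi=\Pi_d$. The right sides of (2) and (4) bound $\operatorname{Err}_{U^2}^+(\eta,k)$, taking $\Pi=1$. If $\eta\le1$ and $M=k\sqrt\eta\ge81$, one can choose $t_0$ so that*
$$g\le\eta\left(\frac2{\ln M}+\frac1M+\sqrt{\frac\Pi M}\right).\tag{8}$$

*Proof.* Fix $\varepsilon>0$, the flat model of Lemma 2, and a small $r$. Then fix an instance, and take $n$ so large that $|D|\le\nu\varepsilon$.

Apply Lemma 1 with $\xi=\varepsilon$. Since $L_{t+1}(f_{t+1})\le L_{t+1}(f_*)$, it gives $Q(N_t,e_{t+1}-e_*)\le2\varepsilon t$ for all $t$, with probability tending to one. By Lemma 2, the hypotheses of Lemma 4 then hold with $\xi=4\varepsilon$ and with $\eta+\varepsilon$ in place of $\eta$.

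Because $W$ is finite, the returned model has error at most $\min_tP(e_t)+\varepsilon\le a+2\varepsilon$ with probability tending to one. Let $n\to\infty$, then $r\to0$, and then $\varepsilon\to0$.

For (8), take $t_0=\lceil\sqrt{M/\eta}\rceil$ and note that $(k+1)/(t_0+1)\ge\sqrt M/3\ge M^{1/4}$. ∎

### 5.5 The Packing Construction

The next lemma gives a condition under which the best model is never found.

**Lemma 5.** *Let $W=\{f_*\}\cup W'$, and let $p$ be the average of $e_f$ over $f\in W'$. Suppose that $L_1(f_*)$ exceeds the average of $L_1$ over $W'$, and that*
$$Q(e_f,e_*-p)>0\qquad\text{for all }f\in W'.$$
*Then, with probability tending to one as $n\to\infty$, there is no round $t\ge1$ in which $f_*$ minimizes $L_t$.*

*Proof.* Apply Lemma 1 with $0<\xi<\min_{f\in W'}Q(e_f,e_*-p)$, and induct on $t$. The first round holds by assumption. If $f_1,\dots,f_t\in W'$, then $Q(N_t,e_*-p)>\xi t$. Averaging Lemma 1 over $f'\in W'$, with $f=f_*$, shows that $L_{t+1}(f_*)$ exceeds the average of $L_{t+1}$ over $W'$. ∎

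**Lemma 6.** *Let $0<\gamma<\gamma_d$. For all sufficiently small $\eta>0$, and then all sufficiently small $r$, there are sets $A,G\subset X$ such that, for $K=U_r$,*
$$P(A)\le\eta,\qquad P(G)\ge\gamma\sqrt{\Pi_d\eta},\qquad Q(G,A)>Q(G,G).$$

*Proof.* Fix $\theta\in(0,1)$ with $\theta^3\kappa_d>\gamma^2$. By Lemma 3(c), there are $\lambda>2$ and sets $A_0,F_0\subset[1,\lambda-1]^d$ with
$$I(F_0,A_0)-I(F_0,F_0)\ge\theta\kappa_d\operatorname{vol}(A_0)>0 .$$
Define $\sigma$, $b$ and $s$ by
$$\sigma=\frac{\theta\eta\lambda^d}{\operatorname{vol}(A_0)},\qquad b=\sqrt{\theta^3\kappa_d\Pi_d\eta},\qquad(1-\sigma)\,\Pi_d\Big(\frac s{1+2s}\Big)^d=b .$$
For small $\eta$, the last equation has a solution $s>0$, and both $\sigma$ and $s$ tend to zero with $\eta$. Take $\eta$ small enough that $s\le1/2$ and
$$\theta(1+2s)^d<1-\sigma.\tag{9}$$

Consider any flat model. Cut each fundamental cube into a slab holding a fraction $\sigma$ of its volume and a complementary box. All limits below are as $r\to0$.

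*The slabs.* Fill each slab with grid cubes of side $\lambda r$, leaving volume $o(1)$ uncovered. In each grid cube place a copy of $(A_0,F_0)$ scaled by $r$. Call the unions $A$ and $F$. Different copies are at least $2r$ apart, so
$$\mu(A)\to\theta\eta,\qquad\langle F,TA\rangle-\langle F,TF\rangle\ge\theta\kappa_d\,\mu(A)\to\theta^2\kappa_d\eta .$$

*The boxes.* In a box of volume $V$, choose points at mutual distance at least $(1+2s)r$ and at distance at least $2r$ from the boundary. By the definition of $\Delta_d$, we can choose
$$\frac{(\Pi_d+o(1))\,V}{\omega_d(1+2s)^dr^d}$$
such points. Let $B$ be the union, over all boxes, of the open balls of radius $sr$ about them. Then $\mu(B)\to b$.

Two points of $B$ are within distance $r$ exactly when they lie in the same ball. Hence $TB=s^d$ on $B$, and
$$\langle B,TB\rangle\to s^db=\frac{(1+2s)^d\,b^2}{(1-\sigma)\Pi_d}=\frac{(1+2s)^d}{1-\sigma}\,\theta^3\kappa_d\eta .$$

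*Conclusion.* Let $G=F\cup B$. Since $B$ is more than $r$ away from $A\cup F$,
$$\liminf_{r\to0}\big(\langle G,TA\rangle-\langle G,TG\rangle\big)\ge\theta^2\kappa_d\eta\left(1-\frac{\theta(1+2s)^d}{1-\sigma}\right),$$
which is positive by (9). We also have $\theta\eta<\eta$ and $b>\gamma\sqrt{\Pi_d\eta}$. The margins in these three strict inequalities do not depend on the flat model. We may therefore use the model of Lemma 2, with $\varepsilon$ less than a third of the smallest margin, and transfer all three inequalities to $X$. ∎

### 5.6 Proof of Theorem 1

**Theorem 1.** *For every $X$, $P$ and $q$ as above, the ball $\tau$-function satisfies*
$$\operatorname{Err}^+_U(\eta,k)\le\frac1k+\sqrt{2^d\Delta_d\,\eta}\qquad\text{for all }\eta\text{ and }k.$$
*As $\eta\to0$ with $k\sqrt\eta\to\infty$,*
$$\operatorname{Err}^\pm_U(\eta,k)=(1+o(1))\,\gamma_d\sqrt{2^d\Delta_d\,\eta},\qquad\text{where}\quad\frac12\le\gamma_d\le\frac{d+2}{2\sqrt{d(d+1)}} .$$
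*The lower bound holds with $|W|=2$, for any nonempty $D$, for any tie-breaking rule, and for all $k$ simultaneously.*

*Proof.* The first bound is in Corollary 1, and the bounds on $\gamma_d$ are Lemma 3(c). In the stated limit, (8) gives $g=o(\eta)$. Taking $\delta=\eta^{1/4}$ in (3) proves the asymptotic upper bound.

For the lower bound, take $A$ and $G$ from Lemma 6. Add the points of $D$ to $A$ and remove them from $G$. This finite change affects neither $P$ nor $Q$. Let $f_*$ have error set $A$, and let $W'$ contain only the model with error set $G$. By Lemma 5, with probability tending to one, that model is chosen in every round. Finally, let $\gamma\uparrow\gamma_d$. ∎

**Remark 1.** By [14, 15], the coefficient of $\sqrt\eta$ is $\Omega(d)$, and is at most $1.15^d$ for large $d$. By [17], it lies between $89.9$ and $95.5$ when $d=24$.

## 6 Bounds for Arbitrary $\tau$-functions

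We now ask how much can be gained by changing the perturbation.

**Theorem 2.** *Let $0\le\eta<1$ and $k\ge1$. Every local family $K$ satisfies*
$$\operatorname{Err}^-_K(\eta,k)\ge\max\left\{\frac1k,\ \frac{\eta+\sqrt\eta}2\right\}.$$
*The doubled $\tau$-function satisfies $\operatorname{Err}^+_{U^2}(\eta,k)\le1/k+\sqrt\eta$. When $k\sqrt\eta\ge81$, it also satisfies*
$$\operatorname{Err}^+_{U^2}(\eta,k)\le\frac{\eta+\sqrt\eta}2+O\!\left(\frac{\sqrt\eta}{\ln(k\sqrt\eta)}\right),$$
*with an absolute implied constant.*

Together with Theorem 1, this gives $\operatorname{Err}^\pm_U(0,k)=\operatorname{Err}^\pm_{U^2}(0,k)=1/k$.

*Proof.* The upper bounds follow from Corollary 1 and $\sqrt{\eta/4+g}\le\sqrt\eta/2+g/\sqrt\eta$.

*The bound $1/k$.* Choose disjoint compact sets $G_1,\dots,G_k$ with $1/k-\varepsilon<P(G_i)<1/k$. Let $h_i$ have error set $G_i$, and let $W=\{h_1,\dots,h_k,c\}$, with ties broken in this order. Take $D$ disjoint from every $G_i$.

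Suppose the radius of $K_r$ is less than the distance between any two of the sets. In each of the first $k$ rounds, some $h_i$ has not yet been used. No training point then lies in $G_i$, so $h_i$ ties with $c$. Thus $c$ is never chosen, and the returned model has error greater than $1/k-\varepsilon$.

*The bound $(\eta+\sqrt\eta)/2$.* Let $\eta>0$ and $a<(\eta+\sqrt\eta)/2$. Consider the open ellipse of pairs $(\alpha,\beta)$ satisfying
$$\eta\alpha(1-\alpha)-(1-\eta)\beta^2>0.\tag{10}$$
The point $\big(\frac{1+\sqrt\eta}2,\frac{\sqrt\eta}2\big)$ lies on its boundary, and there $\eta\alpha+(1-\eta)\beta=(\eta+\sqrt\eta)/2$. We can therefore choose rationals $\alpha,\beta\in(0,1)$ satisfying (10) and $\eta\alpha+(1-\eta)\beta>a$. Let $J$ be a common denominator.

Choose $A\subset X$ with $P(A)=\eta$ and $P(\partial A)=0$. A suitable sublevel set of a Morse function works, since its level sets have zero volume. Partition each of $A$ and $X\setminus A$ into $J$ pieces of equal mass, indexed cyclically. Let $G_i$ consist of $\alpha J$ consecutive pieces of $A$ and $\beta J$ consecutive pieces of $X\setminus A$, both starting at index $i$.

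Let $f_*$ have error set $A$, and let $W'$ consist of the models with error sets $G_1,\dots,G_J$. Each model in $W'$ has error greater than $a$. The average $p$ of their error sets equals $\alpha$ on $A$ and $\beta$ elsewhere.

Let $Z_r$ be the set of points whose distances to both $A$ and $X\setminus A$ are at most the radius of $K_r$. Then $P(Z_r)\to0$, and $K_r(A-p)=A-p$ outside $Z_r$. Consequently,
$$Q(G_i,A-p)\ge\eta\alpha(1-\alpha)-(1-\eta)\beta^2-2P(Z_r),\tag{11}$$
which is positive for small $r$. Take $D$ to be one point of $A$. Then $L_1(f_*)=1$, while the average of $L_1$ over $W'$ is $\alpha$. By Lemma 5, with probability tending to one, $f_*$ is never chosen. ∎

**Remark 2 (Linear classifiers).** With $q=0$, error $(1/2+o(1))\sqrt\eta$ already occurs for the class of all homogeneous halfspaces over a fixed feature map.

Let $J$ be the least integer greater than $\sqrt{(1-\eta)/\eta}$, and let $c=A$, with $A$ as above. Split $A$ into two pieces $A_\pm$ of equal mass, and $X\setminus A$ into $2J$ pieces $B_{i,\pm}$ of equal mass. Define $\varphi\colon X\to\mathbb R^J$ to be $\pm(1,\dots,1)$ on $A_\pm$ and $\pm v_i$ on $B_{i,\pm}$, where $v_1,\dots,v_J$ is the standard basis. Consider the models $\mathbb 1[w\cdot\varphi>0]$.

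The weight $w=0$ has error set $A$, and $w=\pm v_i$ has error set $B_{i,\pm}\cup A_\mp$. The error set of any nonzero $w$ contains one of the latter sets: choose $i$ and a sign with $\pm w_i>0$ and $\pm\sum_jw_j\ge0$.

Let $D$ contain one point of each $B_{i,\pm}$ and two of each $A_\pm$. A strictly larger error set then has strictly larger training loss, so only these $2J+1$ models can be selected. On $D$, the weight $w=0$ makes four mistakes and the other $2J$ models make three. Inequality (11) holds with $\alpha=1/2$ and $\beta=1/(2J)$, and its right side is positive for small $r$. By Lemma 5, the error stays at $\eta/2+(1-\eta)/(2J)$.

### 6.1 Discussion

**The geometric rate.** An empirical risk minimizer has *perfect memory* in the formal sense of [1, Definition 3]. Indeed, adding a point raises the minimum number of training mistakes by zero or one, so training accuracy changes by at most $1/(|D|+1)$. The first instance of Theorem 2 also permits a perfect teacher and balanced labels. The rate $2^{-k}$ of [1, Lemma 5] therefore does not follow from these assumptions. Its proof uses a stronger property, namely that an evaluation point, once classified correctly, stays correct.

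**Homology.** In Theorem 1, take $q=0$ and let $D$ be $\rho/2$-dense in $X$, where $\rho=4r$. If $\rho$ is less than $\sqrt{3/5}$ times the reach of $X$, the union of the $\rho$-balls about any finite $\rho/2$-dense subset of $X$ deformation retracts onto $X$ [18, Proposition 3.1]. So every $D_t$ has the correct homology.

However, if training errors on $D_t$ were uniformly within $\epsilon$ of true errors, then $f_t$ would have error at most $\eta+2\epsilon$. This fails for every $\epsilon<(\gamma\sqrt{\Pi_d\eta}-\eta)/2$. Correct homology does not make the augmented set representative.

**Which model supplies the mistakes.** Algorithm 1 follows the prose of [1], which expands the mistakes of the current round's model. The pseudocode there instead uses the best model found so far. Our lower bounds apply to that version too, since Lemma 1 holds for any sequence of expanded models.

The upper bounds do not apply to it. Take the first instance of Theorem 2 with two sets and $P(G_1)<P(G_2)$, and run it indefinitely. For large $n$, only the mistakes of $h_1$ are expanded, so $h_2$ always ties with $c$. The error stays near $1/2$ although $\eta=0$.

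## 7 Concluding Remarks

The worst-case error of Agora has two separate causes. Expanding only the mistakes turns $\eta$ into $\sqrt\eta$, and no local $\tau$-function prevents this. Sampling from a ball costs a further factor of about $\sqrt{2^d\Delta_d}$, which a second perturbation removes without extra calls to the teacher. Avoiding the square root requires changing the loop. For example, applying $U_r$ to all of $E$ gives error approaching $\eta$, because $Q(1,e_f)$ is uniformly close to $\operatorname{err}(f)$ by Lemma 2.

Our statements are asymptotic and worst-case. The evaluation set grows before the radius shrinks, and the sphere packing constant emerges as $\eta\to0$ with $d$ fixed. The model attaining that constant has structure finer than the perturbation radius, whereas the instances of Theorem 2 do not depend on the radius. It remains open to find sharp bounds for a given finite evaluation set, and for a teacher whose error rate varies across the manifold.

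## References

1. A. de Wynter. An algorithm for learning representations of models with scarce data. arXiv:2010.07990.
2. N. Lee et al. LLM2LLM: Boosting LLMs with novel iterative data enhancement. *Findings of ACL*, 2024.
3. E. Z. Liu et al. Just Train Twice: Improving group robustness without training group information. *ICML*, 2021.
4. K. Amin, S. Babakniya, A. Bie, W. Kong, U. Syed, S. Vassilvitskii. Escaping collapse: The strength of weak data for large language model training. arXiv:2502.08924.
5. K. Amin, A. Bie, W. Kong, U. Syed, S. Vassilvitskii. Learning from synthetic data: Limitations of ERM. arXiv:2601.15468.
6. T. Dao et al. A kernel theory of modern data augmentation. *ICML*, 2019.
7. L. Breiman. Arcing classifiers. *Annals of Statistics* 26, 1998.
8. F. Bach, S. Lacoste-Julien, G. Obozinski. On the equivalence between herding and conditional gradient algorithms. *ICML*, 2012.
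9. S. Lacoste-Julien. Convergence rate of Frank-Wolfe for non-convex objectives. arXiv:1607.00345.
10. J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.
11. T. S. Motzkin, E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17, 1965.
12. G. Katona. Graphs, vectors and probabilistic inequalities (in Hungarian). *Matematikai Lapok* 20, 1969.
13. E. DeCorte, F. M. de Oliveira Filho, F. Vallentin. Complete positivity and distance-avoiding sets. arXiv:1804.09099.
14. B. Klartag. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. arXiv:2504.05042.
15. G. A. Kabatiansky, V. I. Levenshtein. On bounds for packings on a sphere and in space. *Problems of Information Transmission* 14, 1978.
16. N. Zubrilina. Beyond Cohn-Elkies. arXiv:2612.31342.
17. H. Cohn, A. Kumar, S. D. Miller, D. Radchenko, M. Viazovska. The sphere packing problem in dimension 24. *Annals of Mathematics* 185, 2017.
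18. P. Niyogi, S. Smale, S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete & Computational Geometry* 39, 2008.

## Appendices

### A Proof of Lemma 1

Let $x_1,\dots,x_n$ be the points of $E$. For every round $j$ and every $i\le n$, draw in advance a point $y_{ji}\sim K(x_i,\cdot)$ and a Bernoulli$(q)$ bit $\zeta_{ji}$, independently given $E$. If $x_i$ is expanded in round $j$, the algorithm uses $y_{ji}$ and flips its label when $\zeta_{ji}=1$. The loss of a model $f$ on this example is $\zeta_{ji}+(1-2\zeta_{ji})e_f(y_{ji})$.

For $h,f\in W$, define
$$H_j(h,f)=\frac1\nu\sum_{i=1}^ne_h(x_i)\,(1-2\zeta_{ji})\,e_f(y_{ji}).$$
However the models $f_j$ are chosen,
$$L_{t+1}(f)=L_1(f)+\nu\sum_{j\le t}H_j(f_j,f)+C_t,\tag{12}$$
where $C_t$ does not depend on $f$.

For fixed $h$ and $f$, the variable $H_j(h,f)$ is an average of $n$ independent terms of absolute value at most $3$. Its mean is $Q(e_h,e_f)$, and its variance is at most $9/n$. Hence
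$$Y_j=\max_{h,f\in W}|H_j(h,f)-Q(e_h,e_f)|$$
satisfies $\mathbb EY_j\le3|W|/\sqrt n$.

The $Y_j$ are independent and identically distributed given $E$, so they form a stationary sequence. The maximal ergodic inequality gives
$$\Pr\Big[\sup_{t\ge1}\frac1t\sum_{j\le t}Y_j>\frac\xi2\Big]\le\frac{2\,\mathbb EY_1}\xi\le\frac{6|W|}{\xi\sqrt n}.$$
Outside this event, subtracting (12) for $f'$ from (12) for $f$ proves the lemma. ∎

### B Proof of Lemma 2

Fix a small $\delta>0$. Implied constants below depend only on $d$. Choose a continuous, strictly positive function $h$ within $\delta$ of the density of $P$ in $L^1(X)$.

Each point of $X$ has a neighborhood on which orthogonal projection to the tangent space is a diffeomorphism onto its image and shrinks Euclidean distances by a factor at most $1+\delta$. This projection changes volume by a factor $1+O(\delta)$. We may also require that $h$ vary by a factor at most $1+\delta$ on the neighborhood.

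Cover $X$ by finitely many small open geodesic balls, each inside such a neighborhood. Remove from each ball the closures of its predecessors. This leaves disjoint open sets covering $X$ up to a null set. In their projections choose finitely many disjoint open cubes $C_j$, whose preimages together miss at most $\delta$ of the measure $h\,d\mathrm{vol}$. Identify each cube with its preimage.

Give $C_j$ a constant Lebesgue density equal to the value of $h$ at one of its points, and normalize the total mass to one. The normalizing factor is $1+O(\delta)$, so the resulting measure $\mu$ is within $O(\delta)$ of $P$ in total variation. Gluing opposite faces of each cube produces the flat model.

Let $C_j^\lambda$ be the set of points of $C_j$ at distance at least $\lambda$ from its boundary. Choose $\lambda>0$ with $\mu(\bigcup_jC_j^{2\lambda})\ge1-\delta$. Each $C_j^\lambda$ is a compact subset of the open set $C_j\subset X$. So for all sufficiently small $r<\lambda$ and all $x\in C_j^\lambda$, the points of $X$ within distance $r$ of $x$ lie in $C_j$. In the coordinates of the cube, they form a set lying between the balls of radii $r/(1+\delta)$ and $r$ about $x$. It follows that $U_r(x,\cdot)$ and $T_r(x,\cdot)$ are within $O(\delta)$ in total variation.

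If $x\in C_j^{2\lambda}$, one step of either kernel stays in $C_j^\lambda$. The two-step kernels at $x$ are therefore also within $O(\delta)$ in total variation. Integrating against $u\,d\mu$, and then replacing $\mu$ by $P$, gives
$$|P(u\cdot U_r^iv)-\langle u,T_r^iv\rangle|=O(\delta)\qquad(i=1,2),$$
uniformly over $u,v\colon X\to[0,1]$. Taking $\delta$ small enough completes the proof. ∎
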